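# Nearest Neighbor Condensation with Spread-Free Guarantees for Approximate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P\subset\mathbb R^d$ be a labeled training set with $k$ border points and spread $\Delta$, where $d\ge2$ is constant. Flores-Velazco showed that the RSS algorithm condenses $P$ to $O(k\log\Delta)$ points. He also gave a lower-bound on the probability that an approximate nearest neighbor (ANN) query on this subset labels a uniformly random point correctly. That bound depends on $\Delta$, and can be far below what $P$ itself achieves.

We remove the spread from both guarantees. Suppose queries are uniform in a convex body containing $P$, such as its minimum enclosing ball. For every $0<\eta\le1/2$, we select $O(k/\eta^{d/2})$ points that preserve the exact decision boundaries. Simultaneously for all $\epsilon\in[0,2]$, the probability that $(1+\epsilon)$-ANN queries on this subset are certain to be correct is within $\eta$ of the same probability for $P$. For small $\eta$ and unrestricted spread, this size is worst-case optimal among consistent subsets. When $\epsilon$ is known in advance, the optimal size drops to $k/\eta^{(d-1)/2}$, up to a factor $\log(1/\eta)$.

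**Keywords and phrases** nearest neighbor, condensation, approximate queries, border points, kernels

## 1 Introduction

A *training set* is a set $P$ of $n$ points in $\mathbb R^d$, where each point $p$ has a class $l(p)$ and at least two classes occur. The *Nearest Neighbor* (NN) *rule* gives a query $q$ the class of its closest training point $\mathsf{NN}(q)$. Since the cost of the rule grows with $n$, one would like to keep only a small part of $P$. This is the problem of NN *condensation*.

Queries are often answered only approximately. A $(1+\epsilon)$-ANN query on a set $R$ may return any point of $R$ within distance $(1+\epsilon)\operatorname{dist}(q,R)$ of $q$. We ask how many points must be kept for such queries to work almost as well as they do on $P$. Throughout, $d\ge 2$ is constant, and hidden constants depend only on $d$.

### 1.1 Related work

Points of different classes are *enemies*. The *nearest enemy* $\mathsf{NE}(q)$ of a query is its closest point of $P$ outside the class of $\mathsf{NN}(q)$. We write $\mathrm d_{\mathsf{NN}}(q)$ and $\mathrm d_{\mathsf{NE}}(q)$ for the distances from $q$ to these two points. A *border point* is a point whose Voronoi cell shares a facet with the cell of an enemy. All other points are *internal*. The $k$ border points determine the NN rule [18], and can be found in $O(nk^2)$ time [9, 11]. Two weaker requirements are classical.

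▶ **Definition 1** (Consistency and Selectivity). A set $R\subseteq P$ is *consistent* if the NN rule on $R$ labels every point of $P$ correctly. It is *selective* if $\operatorname{dist}(p,R)<\mathrm d_{\mathsf{NE}}(p)$ for all $p\in P$.

Selective sets are consistent. The search for small consistent subsets goes back to Hart [15], and minimizing their size is NP-hard [19].

Our starting point is the work of Flores-Velazco [10]. It bounds the size of a greedy selective subset, there called MSS, by $O(k)$. It then introduces RSS, which keeps internal points to help ANN queries, and bounds its size by $O(k\log\Delta)$. Here the *spread* $\Delta$ is the ratio of the largest to the smallest distance in $P$. Finally, for $\epsilon\le2$ and queries uniform in the minimum enclosing ball, Theorem 7 of [10] bounds from below the probability that exact and approximate queries on RSS agree, by
$$k\big(2^{d\lfloor|\mathsf{RSS}|/(5^dk)\rfloor}-1\big)/\Delta^d. \tag{1}$$

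Flores-Velazco and Mount [12] obtained selective subsets of size $O(\kappa)$, where $\kappa\le k$ counts the nearest enemies of training points. These come with no guarantee for ANN queries.

The closest result to ours is their $(\epsilon,\epsilon')$-*coreset* [13]. Every $(1+\epsilon)$-ANN in this subset has the class of some $(1+\epsilon')$-ANN in $P$. Its size is $O(\kappa\log(1/\gamma)/(\epsilon'-\epsilon)^{D+1})$, where $1/\gamma\le\Delta$ is the diameter divided by the smallest distance between enemies, and $D=\Theta(d)$ is the doubling dimension. They also gave a spread-independent data structure for approximate classification [14], which is not a condensed subset.

### 1.2 Drawbacks of known guarantees

Bound (1) is zero whenever $|\mathsf{RSS}|<5^dk$, and it does not measure how much accuracy condensation gives up. We will instead compare the subset with the full training set. Fix a convex body $K\supseteq P$, and draw $q$ uniformly from $K$. In probability statements we ignore the null set of queries that lie in $P$ or are equidistant from two points of $P$.

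▶ **Definition 2** (Success probability). A query $q$ *succeeds* on $R$ at $\epsilon$ if every $(1+\epsilon)$-ANN of $q$ in $R$ has class $l(\mathsf{NN}(q))$. The probability of this event is $A_\epsilon(R)$.

The *chromatic density* [17] of $q$ is $\delta(q)=\mathrm d_{\mathsf{NE}}(q)/\mathrm d_{\mathsf{NN}}(q)-1$. Thus $A_\epsilon(P)=\Pr[\delta(q)>\epsilon]$.

Our goal is $A_\epsilon(R)\ge A_\epsilon(P)-\eta$, with the same $\epsilon$ on both sides. By Lemma 9 below, the coreset of [13] with $\epsilon'=(1+\eta/d)\epsilon$ achieves this for one value of $\epsilon$. Its size bound is then $O(\kappa\log(1/\gamma)/(\eta\epsilon)^{D+1})$, which depends on the scale of the data and diverges as $\epsilon\to0$.

### 1.3 Contributions

For uniform queries as above, we prove the following.

- We propose KSS (Kernel Selective Subset). It selects $O(k/\eta^{d/2})$ points, including all border points, and satisfies $A_\epsilon(\mathsf{KSS})\ge A_\epsilon(P)-\eta$ for all $\epsilon\in[0,2]$ at once (Theorem 11). For constant $\eta$ the size is $O(k)$, regardless of $\Delta$, $\epsilon$ and the number of classes.
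- For small $\eta$, there are two-class training sets on which every consistent subset with this guarantee has $\Omega(k/\eta^{d/2})$ points (Theorem 14). These sets have large spread.
- For a single $\epsilon\in(0,2]$ known in advance, $O(k\log(1/\eta)/\eta^{(d-1)/2})$ points suffice, and $\Omega(k/\eta^{(d-1)/2})$ can be necessary (Theorems 12 and 15).
- For $d\ge4$, the additive loss cannot be made multiplicative. A consistent subset may need $\Omega(k^{\lfloor d/2\rfloor})$ points to retain half of $A_\epsilon(P)$ (Theorem 16).

These results do not subsume [13], whose guarantee holds for every query and is stated in terms of $\kappa$.

Our tools come from convex approximation [6, 8] and kernels [1, 7, 20]. Arya, Malamatos and Mount [2] used such tools to choose few representatives for a well-separated cell, and Arya and Vigneron [3] approximated a single Voronoi cell by a subset of the sites. Here we must serve all values of $\epsilon$ together, and relate the error to the volume of cells that may be arbitrarily thin.

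## 2 Kernel Selective Subset

The algorithm assigns each query to its nearest enemy. This gives only $k$ groups, by the following version of [10, Lemma 3] for arbitrary queries (see also [5, 9, 11]).

▶ **Lemma 3.** *If $\mathrm d_{\mathsf{NN}}(q)<\mathrm d_{\mathsf{NE}}(q)$, then $e=\mathsf{NE}(q)$ is a border point, and some border point is strictly closer to $q$ than $e$.*

**Proof.** The segment from $e$ to $q$ leaves the Voronoi cell of $e$ at a point $x\neq q$. This point lies on a facet shared with the cell of some $p\ne e$. We have $|q-p|\le|q-x|+|x-p|=|q-e|$, and equality would force $p=e$. Hence $p$ has the class of $\mathsf{NN}(q)$, and both $p$ and $e$ are border points. ◀

Suppose that $R$ contains all border points. By Lemma 3, $R$ is selective and gives the same exact classification as $P$. Moreover,
$$q\text{ succeeds on }R\text{ at }\epsilon\iff(1+\epsilon)\operatorname{dist}(q,R)<\mathrm d_{\mathsf{NE}}(q). \tag{2}$$
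So adding points to $R$ can only help, and $A_\epsilon(P)$ is the best value that any such set attains.

A *box* is a rectangular box with any orientation. Every convex body lies in a box of $O(1)$ times its volume. For a polytope with $O(n)$ constraints, such a box can be found in $O(n)$ time. Indeed, $2d$ linear programs [16] give an enclosing parallelepiped of at most $d!$ times the volume [4], and we take the box aligned with its circumscribed ellipsoid. Fix such a box $X_0$ for $K$.

▶ **Lemma 4.** *Each border point $e$ can be given $O(1)$ boxes that cover the queries $q\in K$ with $\mathsf{NE}(q)=e$. The total volume of the boxes, over all $e$, is $O(\operatorname{vol}K)$.*

**Proof.** Let $V_e$ be the part of the Voronoi cell of $e$ inside $X_0$. For each class $c\ne l(e)$, define the polytope
$$V_{e,c}=\{q\in X_0:\ |q-e|\le|q-p|\text{ for all }p\in P\text{ with }l(p)\ne c\}.$$
Let $T_e=\bigcup_cV_{e,c}$. It contains $V_e$ and all queries in $K$ with nearest enemy $e$. Conversely, almost every $q\in T_e$ has $e\in\{\mathsf{NN}(q),\mathsf{NE}(q)\}$. Therefore $\sum_e\operatorname{vol}T_e\le2\operatorname{vol}X_0$.

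Enclose $V_e$ in a box $X$ of volume $O(\operatorname{vol}V_e)$. By linear programming duality, each of the $2d$ inequalities defining $X$ follows from at most $d$ of the inequalities defining $V_e$. Each of the latter comes from $X_0$ or from a point of $P$, so at most $2d^2$ points of $P$ are involved. If none of them has class $c$, then $V_{e,c}\subseteq X$.

For each of the at most $2d^2$ remaining classes, enclose $V_{e,c}$ in its own box. All these boxes have volume $O(\operatorname{vol}T_e)$, and together they cover $T_e$. ◀

Next, we subdivide each box so that the distance to $e$ is nearly constant on most cells.

▶ **Observation 5.** *Given a box $X$, a point $e$ and an integer $I\ge1$, we can partition $X$ into boxes, called cells, with levels $0,\dots,I$. Each level $i$ has $O(1)$ cells, each of volume at most $2^{-i}\operatorname{vol}X$. Every cell $Q$ of level $i<I$ satisfies $\operatorname{dist}(e,Q)\ge10\operatorname{diam}Q$.*

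**Proof.** Let $\ell$ be the longest side of $X$. Form the grid of level $i$ by halving each side repeatedly until its pieces have length at most $\ell2^{-i}$. These grids are nested, and each grid cell has at most $2^d$ children.

A grid cell of level $i$ has volume at most $2^{-i}\operatorname{vol}X$ and diameter at most $D_i=\sqrt d\,\ell2^{-i}$. Each side of $X$ is either uncut or cut into pieces longer than $\ell2^{-i-1}$. Hence only $O(1)$ grid cells of level $i$ come within distance $10D_i$ of $e$. Starting from $X$, refine exactly those cells, and stop at level $I$. ◀

In each cell, KSS keeps a small set $R_Q$ constructed in the next section. Below, $C\ge125$ is a sufficiently large constant depending on $d$.

**Algorithm 1: Kernel Selective Subset**

**Input:** Training set $P$, box $X_0$, and $\eta\in(0,1/2]$
**Output:** Condensed set $\mathsf{KSS}\subseteq P$

1. Set $s\leftarrow\eta/C$ and $I\leftarrow\lceil\log_2(1/s)\rceil$.
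2. Initialize $\mathsf{KSS}$ to the set of border points.
3. For each border point $e$, and each box $X$ given to $e$ by Lemma 4:
   - Partition $X$ as in Observation 5.
   - For each cell $Q$ of level $i<I$, add the set $R_Q$ of Lemma 7, with parameters $s$ and $t=s2^{i/2}$.
4. Return $\mathsf{KSS}$.

## 3 Upper-bounds on subset size

We need two kinds of kernels. The first is standard, and its error is proportional to the longest input vector. In the second, the error for each vector is proportional to that vector's own length. This costs only an extra factor $1/\sqrt t$.

▶ **Lemma 6.** *Let $S\subset\mathbb R^d$ be finite, and let $0<t\le1$.*

*(a) Some $S'\subseteq S$ of size $O(t^{-(d-1)/2})$ has the following property. For all $a\in S$ and $z\in\mathbb R^d$, some $a'\in S'$ satisfies $a'\cdot z\ge a\cdot z-t|z|\max_{b\in S}|b|$.*

*(b) Some $S'\subseteq S$ of size $O(t^{-d/2})$ has the following property. For all $a\in S$ and $z\in\mathbb R^d$, some $a'\in S'\cup\{0\}$ satisfies $a'\cdot z\ge a\cdot z-t|z||a|$.*

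**Proof.** Part (a) is the additive form of the kernel theorem [7, 20]. For (b), we adapt the sphere construction behind it [6, 8].

Split the nonzero vectors into $2d$ groups, by the index and sign of a coordinate of largest absolute value. By symmetry, consider the group of vectors $a=m(x,1)$ with $m>0$ and $x\in[-1,1]^{d-1}$.

Let $\Sigma\subset\mathbb R^{d-1}$ be the sphere of radius $2\sqrt d$ about the origin. Choose $N\subset\Sigma$ of size $O(t^{-(d-2)/2})$ such that every point of $\Sigma$ is within $\sqrt t$ of $N$. For every $y\in N$ and every integer $1\le j\le\lceil3\sqrt d/t\rceil$, keep a vector of largest $m$ among those with $|x-y|\le jt$, if there are any. This keeps $O(t^{-d/2})$ vectors.

Fix $a=m(x,1)$ and $z$. Let $u$ be a unit vector in the direction of the first $d-1$ coordinates of $z$, chosen arbitrarily if these vanish. The ray $x+\tau u$, $\tau\geq0$, meets $\Sigma$ at some $\tau\ge\sqrt d$. So there is a point $y=x+\tau u+b\in N$ with $|b|\le\sqrt t$.

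Take the least $j$ with $|x-y|\le jt$. The vector $a'=m'(x',1)$ kept for $y$ and $j$ has $m'\ge m$ and $|x'-y|\le|x-y|+t$. Put $v=x'-x$. Since $|x-y|\le3\sqrt d$,
$$|v|^2-2v\cdot(\tau u+b)=|x'-y|^2-|x-y|^2\le7\sqrt d\,t.$$
Also $|v|^2-2v\cdot b\ge-|b|^2\ge-t$. Together these give $u\cdot v\ge-4t$, and hence
$$(x',1)\cdot z\ge(x,1)\cdot z-4t|z|.$$
If the right side is nonnegative, then $m'\ge m$ gives $a'\cdot z\ge a\cdot z-4tm|z|$. Otherwise the zero vector satisfies this inequality. As $m\le|a|$, replacing $t$ by $t/4$ finishes the proof. ◀

Now fix a point $e\in P$ and a box $Q$. For $p\in P$, define
$$g_p(q)=|q-e|^2-|q-p|^2,\qquad w_p=\max_{q\in Q}|g_p(q)|.$$
The function $g_p$ is affine in $q$. It is identically zero only for $p=e$. Put $L=8d$.

▶ **Lemma 7.** *Let $\operatorname{dist}(e,Q)\ge10\operatorname{diam}Q$ and $s,t\in(0,1]$. There is a set $R_Q\subseteq P$ of size $O(t^{-d/2}+s^{-(d-1)/2})$ of one of two kinds. Either it contains a point $p$ with $3|q-p|<|q-e|$ for all $q\in Q$, or the following hold for all $p\in P\setminus\{e\}$ and $q\in Q$.*

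*(i) Some $r\in R_Q$ has $g_r(q)\ge g_p(q)-tw_p$.*

*(ii) If $g_p(q)\ge w_p/L$, then some $r\in R_Q$ has $g_r(q)\ge g_p(q)/(1+s)$.*

**Proof.** If some $p\in P$ is within distance $\operatorname{diam}Q$ of $Q$, then $R_Q=\{p\}$ is of the first kind. Assume there is no such point.

We first show that it suffices to work on the boundary of $Q$. Given $p\in P$ and $q\in Q$, let $x$ be the first point of $Q$ on the segment from $p$ to $q$. Then $q=p+\lambda(x-p)$ with $1\le\lambda\le2$. For any $r$, the affine function $\varphi=g_r-g_p$ has $\varphi(p)=-|p-r|^2\le0$. Therefore
$$\varphi(q)=\lambda\varphi(x)+(1-\lambda)\varphi(p)\ge\lambda\varphi(x).$$
So an additive error at $x$ at most doubles at $q$.

Parametrize a facet of $Q$ by $y\in[-1,1]^{d-1}$. On this facet $g_p=a_p\cdot(y,1)$, where $a_p\in\mathbb R^d$ and $|a_p|\le\|a_p\|_1\le w_p$. Apply Lemma 6(b) on each of the $2d$ facets with parameter $t/(2\sqrt d)$, and add $e$ to play the role of the zero vector. This gives (i) with $O(t^{-d/2})$ points. In the same way, Lemma 6(a) gives:

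> (∗) For $S\subseteq P$ and $\sigma\in(0,1]$, there are $O(\sigma^{-(d-1)/2})$ points of $S$ such that, for all $p\in S$ and $q\in Q$, one of them, $r$, has $g_r(q)\ge g_p(q)-\sigma\max_{p'\in S}w_{p'}$.

For (ii), note that the functions $g_p/w_p$ lie in the unit ball of the $(d+1)$-dimensional space of affine functions, with the maximum norm on $Q$. Split $P\setminus\{e\}$ into $O(1)$ groups in which these functions differ by at most $1/(2L)$. In each group, keep a point $p^*$ of largest weight $w^*=w_{p^*}$, and the points given by (∗) with $\sigma=s/(4L^2)$.

Let $p$ belong to this group, and let $g_p(q)\ge w_p/L$. If $w_p\le w^*/(2L)$, then
$$g_{p^*}(q)\ge w^*/(2L)\ge w_p\ge g_p(q).$$
Otherwise $w^*<2Lw_p\le2L^2g_p(q)$. Then (∗) gives a point $r$ with $g_r(q)\ge(1-s/2)g_p(q)\ge g_p(q)/(1+s)$. ◀

▶ **Theorem 8** (Size of KSS). *KSS is selective, preserves the decision boundaries of $P$, and has $O(k/\eta^{d/2})$ points. For constant $\eta$, and given $X_0$, it can be computed in $O(nk^2)$ time.*

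**Proof.** The first two claims follow from Lemma 3. For $i<I$ we have $t=s2^{i/2}<1$, so Lemma 7 applies. Each of the $O(k)$ boxes contributes
$$O\Big(\sum_{i<I}\big((s2^{i/2})^{-d/2}+s^{-(d-1)/2}\big)\Big)=O\big(s^{-d/2}+s^{-(d-1)/2}\log(1/s)\big)=O(\eta^{-d/2})$$
points. Finding the border points takes $O(nk^2)$ time [11]. For constant $\eta$, each border point then needs $O(1)$ linear programs and $O(1)$ passes over $P$. ◀

## 4 The importance of the selected internal points

We now show that these points retain almost all of the success probability. First, few queries have a chromatic density just above any given threshold.

▶ **Lemma 9.** *For $\epsilon>0$ and $\lambda\ge1$, we have $\Pr[\epsilon<\delta(q)\le\lambda\epsilon]\le d(\lambda-1)$.*

**Proof.** Map each $q\in K$ to $q'=p+(q-p)/\lambda$, where $p=\mathsf{NN}(q)$. Then $q'\in K$, and $p$ is still its nearest neighbor. This map is injective and scales volume by $\lambda^{-d}$.

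The step from $q$ to $q'$ decreases $\mathrm d_{\mathsf{NN}}$ by exactly $|q-q'|$, and $\mathrm d_{\mathsf{NE}}$ by at most that much. So $\mathrm d_{\mathsf{NE}}-\mathrm d_{\mathsf{NN}}$ does not decrease, while $\mathrm d_{\mathsf{NN}}$ is divided by $\lambda$. Hence $\delta(q')\ge\lambda\delta(q)$.

It follows that $\Pr[\delta>\lambda\epsilon]\ge\lambda^{-d}\Pr[\delta>\epsilon]$. Finally, $1-\lambda^{-d}\le d(\lambda-1)$. ◀

Put $\beta(\epsilon)=1-(1+\epsilon)^{-2}$ and $\theta(q)=\beta(\epsilon)|q-e|^2$. Then
$$(1+\epsilon)|q-p|<|q-e|\iff g_p(q)>\theta(q). \tag{3}$$
In the setting of Lemma 7, call $q\in Q$ *bad* if some $p\in P$ has $g_p(q)>(1+s)\theta(q)$, but every $r\in R_Q$ has $g_r(q)\le\theta(q)$.

▶ **Lemma 10.** *For every $\epsilon\in(0,2]$, the bad points have volume at most $8d^2t\operatorname{vol}Q$.*

**Proof.** If $R_Q$ is of the first kind, then no point is bad, by (3). Otherwise (i) gives, for all $p\neq e$ and $q\in Q$,
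$$g_p(q)>\theta(q)+tw_p\ \Longrightarrow\ g_r(q)>\theta(q)\text{ for some }r\in R_Q. \tag{4}$$

Parametrize $Q$ by $y\in[-1,1]^d$. Let $\rho=\operatorname{dist}(e,Q)$ and $\theta_0=\beta(\epsilon)\rho^2$. Since $\operatorname{diam}Q\le\rho/10$, throughout $Q$ we have
$$\theta_0\le\theta\le2\theta_0,\qquad|\partial\theta/\partial y_j|\le\beta(\epsilon)(\rho+\operatorname{diam}Q)\operatorname{diam}Q\le\theta_0.$$

Let $q$ be bad, with witness $p$. By (ii), we must have $g_p(q)<w_p/L$, and so $\theta_0<w_p/L$. Let $b_1,\dots,b_d$ be the partial derivatives of $g_p$ with respect to $y$. From $w_p\le g_p(q)+2\sum_j|b_j|$, some $j$ has $|b_j|\ge w_p/(4d)=2w_p/L$. Say that $q$ has *type* $(j,\operatorname{sign}b_j)$.

Along the corresponding signed coordinate direction, $g_p-\theta$ increases at rate at least $w_p/L$ everywhere in $Q$. It is already positive at $q$. By (4), no point lying more than $Lt$ beyond $q$ in this direction is bad.

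Thus, on each line parallel to the $j$-th axis, the bad points of a given type $(j,\pm)$ lie in an interval of length $Lt$. By Fubini's theorem, they fill at most a fraction $Lt/2$ of $Q$. Summing over the $2d$ types proves the claim. ◀

We can now prove the main theorem.

▶ **Theorem 11.** *Let $P\subset\mathbb R^d$ have $k$ border points, let queries be uniform in a convex body $K\supseteq P$, and let $0<\eta\le1/2$. Then KSS has $O(k/\eta^{d/2})$ points, preserves the decision boundaries of $P$, and satisfies*
$$A_\epsilon(\mathsf{KSS})\ge A_\epsilon(P)-\eta\qquad\text{for all }\epsilon\in[0,2].$$

**Proof.** By Theorem 8, only the inequality remains. For $\epsilon=0$ both probabilities equal one, so let $\epsilon>0$. Put $\lambda=1+125s\le2$. We have $\beta'(x)=2/(1+x)^3\ge2/125$ on $[0,4]$, and $\beta(\epsilon)\le2\epsilon$. Therefore
$$\beta(\lambda\epsilon)\ge\beta(\epsilon)+2s\epsilon\ge(1+s)\beta(\epsilon).$$

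Consider the queries that succeed on $P$ but not on KSS. Those with $\delta(q)\le\lambda\epsilon$ have probability $O(s)$, by Lemma 9.

Now let $q$ be such a query with $\delta(q)>\lambda\epsilon$, and let $e=\mathsf{NE}(q)$. By Lemmas 3 and 4, $q$ lies in a cell $Q$ of one of the boxes $X$ given to $e$. For $p=\mathsf{NN}(q)$,
$$g_p(q)=\beta(\delta(q))\,|q-e|^2>(1+s)\theta(q).$$
On the other hand, (2) and (3) give $g_r(q)\le\theta(q)$ for every $r\in\mathsf{KSS}$. So either $Q$ has level $I$, or $q$ is bad in $Q$.

By Observation 5 and Lemma 10, the volume of such queries in $X$ is
$$O\Big(2^{-I}+\sum_{i<I}s2^{i/2}\cdot2^{-i}\Big)\operatorname{vol}X=O(s)\operatorname{vol}X.$$
The boxes have total volume $O(\operatorname{vol}K)$. The total probability is thus $O(s)$, which is at most $\eta$ when $C$ is large enough. ◀

**Remark.** Even when $A_\epsilon(P)<\eta$, bound (1) can be retained up to a constant factor with $k$ more points. It is obtained in [10] by summing the volumes of the disjoint open balls $B(p,\mathrm d_{\mathsf{NE}}(p)/4)$ over $p\in\mathsf{RSS}$. Queries in such a ball succeed once $p$ is kept, and a constant fraction of the ball lies in the minimum enclosing ball of $P$. For each nearest enemy $e$, RSS has at most $5^d$ points per doubling of the distance to $e$ among those with nearest enemy $e$ [10, proof of Theorem 6]. The farthest of them therefore accounts for a constant fraction of their total volume, and it suffices to add that point.

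KSS, like RSS, does not need to know $\epsilon$. If $\epsilon$ is known, fewer points suffice.

▶ **Theorem 12.** *In the setting of Theorem 11, fix one $\epsilon\in(0,2]$. There is a set $R\subseteq P$ of size $O(k\log(1/\eta)/\eta^{(d-1)/2})$ that contains all border points and has $A_\epsilon(R)\ge A_\epsilon(P)-\eta$.*

**Proof.** Property (i) was used only to obtain (4). We obtain (4) for the given $\epsilon$ with $O(t^{-(d-1)/2}\log(2/t))$ points. Summing over the cells as in Theorem 8 then gives the size bound.

Points with $w_p\le\theta_0$ never satisfy the premise of (4). Let $W=4(d+1)\theta_0/t$. Split the points with $\theta_0<w_p\le W$ into $O(\log(2/t))$ groups, in each of which the weights differ by a factor of at most two. Applying (∗) to each group with $\sigma=t/2$ gives (4) for these points.

For $w_p>W$, let $a_p\in\mathbb R^{d+1}$ be the coefficient vector of $g_p$ in the coordinates $y$. Put $\nu_p=\|a_p\|_\infty$, so that $w_p/(d+1)\le\nu_p\le w_p$. The vectors $a_p/\nu_p$ lie on the $2(d+1)$ facets of a cube, each of dimension $d$. Apply Lemma 6(a) within each facet. This selects $O(t^{-(d-1)/2})$ of these points such that, for each $p$ and $q$, some selected $r$ has
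$$g_r(q)/\nu_r\ge g_p(q)/\nu_p-t/2.$$
Under the premise of (4), the right side exceeds $t/2$. Hence $g_r(q)>tW/(2(d+1))=2\theta_0\ge\theta(q)$. ◀

## 5 Lower-bounds on subset size

In this section there are two classes, and $K$ is the minimum enclosing ball of $P$. The red points are called *centers*, and form a set $Z$. Each center $o$ has a *shield* of $2d$ blue points, placed at distance $\zeta$ from $o$ along the coordinate axes. All other points of $P$ are more than $2d\zeta$ away from $o$.

▶ **Lemma 13.** *The border points are the centers and the shield points, and every consistent subset contains all of them.*

**Proof.** A shield confines the Voronoi cell of its center to a cube of side $\zeta$. No other point is close enough to touch that cell, which gives the first claim.

A consistent set $R$ contains some center. If a center $o$ is in $R$, then so is each of its shield points $b$, because $o$ is the unique closest point to $b$ in $P\setminus\{b\}$. The Voronoi cell of $o$ in $R$ is then the same small cube, which contains no other center. A center missing from $R$ would therefore be classified as blue. ◀

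Thus (2) applies to every consistent subset. Call a region of $K$ *private* to a blue point $p$ at $\epsilon$ if, for each $q$ in the region, $p$ is the only point of $P$ with $(1+\epsilon)|q-p|<\operatorname{dist}(q,Z)$. These queries succeed on a consistent set $R$ exactly when $p\in R$. For a fixed $\epsilon$, private regions of distinct points are disjoint.

The next two constructions share a frame. Place $m=\lfloor k/(2d+1)\rfloor$ centers on the grid $(20\mathbb Z)^d$, within distance $O(m^{1/d})$ of the origin. Add two antipodal blue points of norm $20+\max_{o\in Z}|o|$. Around each center place a copy of one blue *gadget* of radius at most $1$, which includes the shield.

Then $\operatorname{vol}K=O(m)$. Moreover, a query within distance $5$ of a center lies in $K$, and is closer to that center than to any point outside its gadget. We describe each gadget with its center at the origin, and use (3) with $e=0$, so that $g_p(q)=2q\cdot p-|p|^2$.

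▶ **Theorem 14.** *For every $k\ge2d+1$ and every sufficiently small $\eta>0$, there is a two-class training set with at most $k$ border points and the following property. Every consistent subset $R$ with $A_\epsilon(R)\ge A_\epsilon(P)-\eta$ for all $\epsilon\in(0,2]$ has $\Omega(k/\eta^{d/2})$ points.*

**Proof.** The gadget has $\Theta(1/\eta)$ layers at rapidly decreasing scales, and each layer is needed at its own value of $\epsilon$.

Let $h>0$ be small and $N=\lfloor1/(3h)\rfloor$. Choose a set $U$ of $\Omega(h^{-(d-2)/2})$ unit vectors in $\mathbb R^{d-1}$, with pairwise distances at least $4\sqrt h$. Put $a_i=2-3ih$ and $\sigma_i=(h/150)^i$. For $1\le i\le N$, layer $i$ consists of the points
$$p_{i,v}=\sigma_i(v,-a_i),\qquad v\in U.$$
Since $1\le a_i<2$, their norms lie between $\sigma_i$ and $\sqrt5\,\sigma_i$. Take $\zeta=\sigma_{N+1}/d$. Define $\epsilon_i\in(0,2)$ by $\beta(\epsilon_i)=\beta_i:=\sigma_ih/25$.

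We claim that the following region is private to $p_{i,v}$ at $\epsilon_i$:
$$Y_{i,v}=\big\{\tau(xv+w,1):\ 1\le\tau\le2,\ \ a_i+h\le x\le a_i+2h,\ \ w\in\mathbb R^{d-1},\ w\perp v,\ |w|\le\sqrt h\big\}.$$
It has volume $\Omega(h^{d/2})$, and its points satisfy $1\le|q|^2\le24$. There are four cases to check.

- For $p=p_{i,v}$, we have $g_p(q)\ge2\sigma_ih-5\sigma_i^2\ge\sigma_ih>\beta_i|q|^2$.
- For $p=p_{j,v}$ with $j<i$, we have $x<a_j$. So $q\cdot p<0$, and $g_p(q)<0$.
- For $p=p_{j,v'}$ with $j\le i$ and $v'\ne v$, let $\xi=|v-v'|\ge4\sqrt h$. Then $v'\cdot(xv+w)\le x-\xi^2/2+\xi\sqrt h\le x-4h<a_j$. Again $g_p(q)<0$.
- Every other point of the gadget has $|p|\le3\sigma_{i+1}$. So $g_p(q)\le6\sigma_{i+1}|q|=\beta_i|q|\le\beta_i|q|^2$.

This proves the claim. Suppose $R$ omits at least half of the $m|U|$ points of layer $i$, counted over all gadgets. Then
$$A_{\epsilon_i}(P)-A_{\epsilon_i}(R)\ge\frac{m|U|\cdot\Omega(h^{d/2})}{O(m)}\ge ch$$
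for a constant $c>0$. With $h=2\eta/c$ this is impossible. So $R$ contains at least half of every layer, and $|R|\ge Nm|U|/2=\Omega(k/\eta^{d/2})$. ◀

The spread in this construction is $k^{1/d}\,2^{O(\log(1/\eta)/\eta)}$, so better bounds are not excluded for small spread. For a single value of $\epsilon$ we use one spherical layer.

▶ **Theorem 15.** *For every $\epsilon\in(0,2]$, $k\ge2d+1$ and sufficiently small $\eta>0$, there is a two-class training set with at most $k$ border points on which every consistent $R$ with $A_\epsilon(R)\ge A_\epsilon(P)-\eta$ has $\Omega(k/\eta^{(d-1)/2})$ points.*

**Proof.** Let $\beta=\beta(\epsilon)\le8/9$, $\zeta=\beta/(4d)$ and $h\le1/8$. Besides the shield, the gadget has $\Omega(h^{-(d-1)/2})$ unit vectors of $\mathbb R^d$ with pairwise distances at least $4\sqrt h$. For one such vector $v$, and a query $q=xu$ with $|u|=1$,
$$g_v(q)-\beta|q|^2=\varphi(x)-x|u-v|^2,\qquad\text{where }\varphi(x)=2x-1-\beta x^2.$$
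The function $\varphi$ vanishes at $x_0=(1+\epsilon)/(2+\epsilon)\in[1/2,3/4]$, and $2/9\le\varphi'\le2$ on $[0,1]$.

Consider the queries with $x_0+h\le x\le x_0+2h$ and $|u-v|\le\sqrt h/3$. They have $2h/9\le\varphi(x)\le4h$. The displayed quantity is therefore positive for $v$. It is negative for every other vector $v'$, because $|u-v'|\ge3\sqrt h$ and $x\geq1/2$. A shield point $b$ has $g_b(q)\le2\zeta x\le\beta x^2$.

So $v$ has a private region of volume $\Omega(h^{(d+1)/2})$. Omitting half of these vectors loses probability $\Omega(h)$. Taking $h$ to be a large constant multiple of $\eta$ proves the bound. ◀

Finally, for $d\ge4$, a multiplicative guarantee cannot be met with $O(k)$ points.

▶ **Theorem 16.** *For $d\ge4$ and every large $k$, there are a two-class training set with at most $k$ border points and an $\epsilon\in(0,2]$ such that every consistent $R$ with $A_\epsilon(R)\ge A_\epsilon(P)/2$ has $\Omega(k^{\lfloor d/2\rfloor})$ points.*

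**Proof.** Take as centers the vertices of a cyclic polytope with $\lfloor k/(2d+1)\rfloor-2$ vertices. It has $f=\Omega(k^{\lfloor d/2\rfloor})$ facets. For each facet $F$, place a blue point $p_F$ slightly outside the centroid of $F$.

Let $C_F$ be the cone of vectors $u$ with $u\cdot p_F>u\cdot o$ for all vertices $o$. As $p_F$ approaches $F$, this cone shrinks continuously to the outer normal of $F$. We can thus make the cones pairwise disjoint, each meeting the unit ball in the same volume $\omega>0$.

Add two more centers, at $\pm\Lambda$ on the first axis. Let
$$S_F=\{q\in B(0,\Lambda):\ |q-p_F|<\operatorname{dist}(q,Z)\}.$$
As $\Lambda\to\infty$, the set $S_F/\Lambda$ converges in measure to $C_F\cap B(0,1)\cap\{|x_1|<1/2\}$. Fix $\Lambda$ so large that each $S_F$ has volume at most $2\omega\Lambda^d$, and their union has volume at least $2^{-d-1}f\omega\Lambda^d$. Then fix $\epsilon$ so small that at least half of this union satisfies $(1+\epsilon)|q-p_F|<\operatorname{dist}(q,Z)$ for some $F$.

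Now add the shields, so that $K=B(0,\Lambda+\zeta)$. A query that satisfies (2) through a center or a shield point lies within distance $O(\zeta/\epsilon)$ of a center. For small $\zeta$, these queries together with $K\setminus B(0,\Lambda)$ have volume at most $\omega\Lambda^d$.

A consistent subset with $j$ of the points $p_F$ then succeeds on volume at most $(2j+1)\omega\Lambda^d$. The full set succeeds on volume at least $2^{-d-2}f\omega\Lambda^d$. Hence $j=\Omega(f)$. ◀
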